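# Termination of the Exact SMO Algorithm for Support Vector Regression Is Undecidable, Even Under Small Target Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the sequential minimal optimization (SMO) algorithm for support vector regression that starts from zero, selects the maximal violating pair, and solves every subproblem exactly. Takahashi, Guo and Nishi proved termination for a truncated subproblem solver and left the exact case open. We prove that, in exact arithmetic, termination is undecidable for every rational tolerance $0<\tau\le2\varepsilon$, where $\varepsilon$ is the insensitivity parameter. This holds for rational positive definite kernel matrices of one fixed size. The result survives noise in the targets: with the kernel matrix held fixed, every target may be perturbed arbitrarily by up to $c\tau$, where $c>0$ is an absolute constant. On the instances constructed, the algorithm first cancels the noise and then simulates a Turing machine. If the machine does not halt, the iterates converge to a non-optimal point.**

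***Index Terms*— support vector regression, sequential minimal optimization, termination, undecidability, noisy targets**

## I. Introduction

Support vector machines [1] are usually trained by solving a convex quadratic programming problem a few variables at a time. The sequential minimal optimization (SMO) algorithm [2], [3] changes two variables in each step. For classification, its convergence and its finite termination at every positive tolerance are well established [4]–[6].

Support vector regression (SVR) with $l$ samples has two dual variables per sample. If these $2l$ variables are treated separately, the theory for classification applies. The algorithms designed specifically for SVR by Smola and Schölkopf [7], Shevade *et al.* [8], and Flake and Lawrence [9] instead optimize over both variables of two samples. This amounts to an exact line search for a non-smooth convex function of $l$ variables, during which a variable may change sign. Liao *et al.* [10] found that the two approaches need similar numbers of iterations.

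Takahashi, Guo and Nishi [11] proved that the second approach terminates at every tolerance $\tau>0$, for every choice of $\tau$-violating pairs, provided that the line search is truncated. Their search ends at a point of non-differentiability whenever the rate of further decrease is at most $\tau$. They sought the conditions under which termination is guaranteed, and left the case of exact line search open. Later analyses of related problems use other update rules [12], [14], or forbid sign changes within a step [13].

Exact line search can stall on non-smooth convex functions, as Wolfe's example for steepest descent shows [15]. One might still hope for two kinds of guarantee. First, the bad training sets might be characterized by a condition that can be tested. Second, regression targets are noisy, and noise might remove the bad cases, in the spirit of smoothed analysis [16].

We show that neither guarantee exists for the exact algorithm with the maximal violating pair and the zero initial point, when $\tau\le2\varepsilon$. This range includes the setting $\tau=\varepsilon/10$ of the experiments in [11]. From a Turing machine and an input word we construct a positive definite kernel matrix and a cube of target vectors. For every target vector in the cube, the algorithm stops if and only if the machine halts. The radius of the cube is a fixed fraction of $\tau$, independent of the machine and of $l$, and no tie occurs in the selection of pairs. The kernel matrix is specially designed and is not perturbed, and arithmetic is exact.

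Our starting point is the known simulation of Turing machines by piecewise affine maps [17]–[19]. Undecidability has also been obtained for learning dynamics in games [20] and, in a form stable under perturbations, for specially built differential equations [21]. Here the dynamics is a prescribed descent method for a strictly convex problem. The work lies in carrying out an exact computation by orthogonal projections, and in making the algorithm remove the unknown noise exactly.

Sections II and III describe the problem and the algorithm. Section IV simulates a Turing machine by projections. Section V states and proves the main theorem. Section VI treats standard kernels and random noise, and Section VII concludes.

## II. Support Vector Regression

Let $\{(x_i,y_i)\}_{i=1}^l$ be the training samples and $\phi_i$ the feature vector of $x_i$. The kernel matrix $K$ has entries $k_{ij}=\langle\phi_i,\phi_j\rangle$. Given $C,\varepsilon>0$, the dual problem of SVR with the $\varepsilon$-insensitive loss can be written as follows [9], [11].

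*Problem 1:* Minimize
$$W(\beta)=\tfrac12\beta^TK\beta-y^T\beta+\varepsilon\sum_{i=1}^l|\beta_i|$$
subject to $\sum_i\beta_i=0$ and $-C\le\beta_i\le C$ for all $i$.

We assume that $K$ is positive definite, so $W$ is strictly convex. Put
$$w=\sum_i\beta_i\phi_i,\qquad g_i=\langle\phi_i,w\rangle-y_i .$$

## III. SMO Algorithm for SVR

### A. Optimality Condition

Let $D_i^-$ and $D_i^+$ be the left and right partial derivatives of $W$ with respect to $\beta_i$. If $\beta_i=0$, then $D_i^\pm=g_i\pm\varepsilon$. Otherwise both equal $g_i+\varepsilon\operatorname{sgn}\beta_i$, which we call the *level* of sample $i$. The *violation* at a feasible point is
$$V(\beta)=\max_{\beta_i>-C}D_i^--\min_{\beta_j<C}D_j^+ .\tag{1}$$
The point is optimal if and only if $V(\beta)\le0$ [11, eq. (10)].

### B. SMO Algorithm

The *move* $i\to j$ of amount $t$ decreases $\beta_i$ by $t$ and increases $\beta_j$ by $t$. It adds $t(\phi_j-\phi_i)$ to $w$.

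*Algorithm 1:* Given $K,y,C,\varepsilon$ and $\tau>0$, proceed as follows.

Step 1: Set $\beta:=0$.

Step 2: If $V(\beta)\le\tau$, stop.

Step 3: Let $i$ attain the maximum and $j$ the minimum in (1). Make the feasible move $i\to j$ that minimizes $W$, and return to Step 2.

This is Method 6 of [11], where the selection rule is attributed to [8].

*Lemma 1:* A move $i\to j$ is the exact minimizer in Step 3 if, at its end point, $|\beta_i|,|\beta_j|<C$ and one of the following holds.

1) Both variables are nonzero and their levels are equal.
2) $\beta_i=0$, $\beta_j\ne0$, and the level of $j$ differs from $g_i$ by less than $\varepsilon$.

*Proof:* The function $W$ is strictly convex along the line. In the first case its derivative vanishes. In the second its left derivative is negative and its right derivative is positive. ■

A small example shows the mechanism we shall use. Let $K=I$, $y=(1,0,-1)$, $C=2$ and
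$$\beta=y+(s,-s/2,-s/2),\qquad 0<s<1 .$$
The exact moves $1\to2$ and $2\to3$ lead to $y+(s/4,s/4,-s/2)$ and then to $y+(s/4,-s/8,-s/8)$. Repeating them, $\beta_2$ changes sign forever and the violation stays above $2\varepsilon$. Each move ends with two variables of equal sign, so $\varepsilon$ cancels and the move is an orthogonal projection of $\beta-y$. This example depends on ties and on a special initial point. The construction below needs neither.

## IV. How to Compute With Projections

Fix a Turing machine $\mathcal M$ throughout this section.

### A. A Recurrence With Maxima

The first lemma is a form of the simulations in [17]–[19]. Maxima of vectors are taken componentwise.

*Lemma 2:* There are an integer $p$, rational affine maps $A,A':\mathbb R^p\to\mathbb R^p$ and a rational linear function $\chi$ with the following property. From an input word one can compute $z_0\in\mathbb Q^p$ such that the sequence
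$$z_{k+1}=\max(Az_k,A'z_k)$$
is bounded independently of the word, and every component of $Az_k-A'z_k$ has modulus at least 1. Moreover $\chi(z_k)\in\{0,1\}$, and the value 1 occurs if and only if $\mathcal M$ halts.

*Proof:* Replace $\mathcal M$ by an equivalent machine with two binary stacks and states $q\in\{0,\dots,q_h\}$, which idles in the halting state $q_h$. Each instruction is determined by $q$ and the top symbol of the first stack. It updates the state and pushes, pops, exchanges the stacks, or leaves them unchanged.

Encode a stack $(\sigma_1,\sigma_2,\dots)$ by $\sum_i2\sigma_i3^{-i}\in[0,\frac13]\cup[\frac23,1]$. A configuration is then a point $(q,c_1,c_2)$, and each instruction acts affinely. The instruction is determined by the position of $\omega=2q+c_1$ among the thresholds $\frac12,\frac32,\dots$, and $\omega$ is at distance at least $\frac16$ from all of them.

Hence each coordinate of the next configuration, and also the indicator of $q=q_h$, is a sum of terms $f$ and $f\cdot[\omega>\omega_0]$, with $f$ affine and $\omega_0$ a threshold. For an integer $M\ge6(1+\max|f|)$,
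$$f=\max(f,f-1),$$
$$f\cdot[\omega>\omega_0]=\max\{0,M(\omega-\omega_0)+f\}-\max\{0,M(\omega-\omega_0)\}.$$
The two arguments of each maximum differ by at least 1. Let $z_k$ list all these maxima at the $k$-th configuration. The next configuration and the halting indicator are linear in $z_k$, which proves the lemma. ■

### B. Signals

Choose an integer vector $\kappa$ with large, widely spaced entries, and put
$$\rho(z)=(\kappa+Az,\ \kappa+A'z),\qquad\bar u=(\kappa+\mathbf 1,\ \kappa).$$
We can arrange that, within each of the vectors $\bar u$ and $\rho(z_k)$, the entries differ pairwise by at least 1 and lie in a fixed interval $[\kappa_0,2\kappa_0]$ with $\kappa_0\ge1$.

Call positions $i$ and $p+i$ *rivals*. For $\rho\in\mathbb R^{2p}$ with unequal rival entries, define $N(\rho)$ as follows. In each pair of rivals, replace the larger entry by 0 and the smaller entry by the larger one. Then
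$$\text{the two halves of }N(\rho(z_k))\text{ add up to }\kappa+z_{k+1}.\tag{2}$$
Put
$$X=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\I&0\end{bmatrix}.$$
We have $E^2=0$, and $N(\rho)=E\rho$ for $\rho$ near $\bar u$.

Let $\mu>0$ be a small rational number and $\theta=\mu^3$. In this section, "bounded" and $O(\cdot)$ refer to $\mu\to0$, uniformly in the input word and in time. One step of the recurrence will take 28 units of time. The *phase* of time $n$ is $n\bmod28$. At time $n$ we write $z=z_{\lfloor n/28\rfloor}$ and $\nu=N(\rho(z))$.

*Lemma 3:* For small $\mu$ there are bounded sequences $u_n,\delta_n,\nu_n\in\mathbb Q^{2p}$ and a vector $\bar\delta$ such that
$$u_{n+4}=\delta_n-\theta^4\delta_{n+4}+3u_{n+2}+\theta(Xu_n-\nu_n)+\theta^2u_n\tag{3}$$
for all $n\ge0$. With
$$t_n=u_n-\theta^4u_{n+4},\qquad\rho_n=t_n-\theta^5\nu_n,$$
they have the following properties.

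1) $\nu_n=N(\rho_n)$. Also $u_n=\rho(z)+O(\theta)$ in phase 8, and $u_n=\bar u+O(\theta)$ in the other phases.
2) In phases 0–11, $u_n$ and $\delta_n$ are affine in $z$. In phases 12–27, $u_n-\bar u$ and $\delta_n-\bar\delta$ are linear in $\theta\nu$. The coefficients are rational and bounded, and depend only on the phase and $\mu$.
3) $u_n=\bar u-\theta\nu$ in phase 12, $\delta_n=\bar\delta$ in phases 9–23, and $(u_n,\delta_n)=(\bar u,\bar\delta)$ in phase 27.

*Proof:* We construct one period, numbered $0\le n\le27$. Put $\nu_8=\nu$, and $\nu_n=Et_n$ for $n\ne8$. Define $\bar\delta=-2\bar u+O(\theta)$ by requiring that the constant sequences $\bar u,\bar\delta$ solve (3) with $\nu_n=Et_n$.

Prescribe $(u_n,\delta_n)=(\bar u,\bar\delta)$ for $0\le n\le3$ and $28\le n\le31$, so that consecutive periods fit together. Prescribe also
$$u_8=\rho(z)+\theta^4\bar u,\qquad u_9=u_{10}=u_{11}=\bar u,\qquad u_{12}=\bar u-\theta\nu,$$
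and $\delta_n=\bar\delta$ for $9\le n\le23$.

Equations (3) for $0\le n\le8$ form a square linear system in $u_4,\dots,u_7,\delta_4,\dots,\delta_8$. The vector $\nu$ cancels from it. The equations for $9\le n\le27$ form a square linear system in $u_{13},\dots,u_{27},\delta_{24},\dots,\delta_{27}$. It depends on the data only through $u_{12}$, and has the constant solution when $\nu$ is replaced by 0.

At $\theta=0$ the equations read $u_{n+4}=\delta_n+3u_{n+2}$, and each determines one new unknown. Both systems therefore have bounded inverses for small $\theta$, and $u_4,\dots,u_7=\bar u+O(\theta)$. The equations with odd $n$ involve only odd indices and have the constant solution. This proves everything except $\nu_n=N(\rho_n)$.

For $n=8$ we have $t_8=\rho(z)+\theta^5\nu$, so $\rho_8=\rho(z)$ as required. For $n\ne8$ the vector $\rho_n$ is near $\bar u$, so $N(\rho_n)=E(t_n-\theta^5Et_n)=\nu_n$. ■

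We next generate $\delta_n$ by a linear system with memory. Let $m=4(2p+28(1+3p))$. The vector $\xi_n\in\mathbb R^{m/4}$ consists of a *port* and 28 *slots*. The port contains
$$\pi_n=\delta_{n-1}+\theta^2u_{n-1},\qquad\text{with }\pi_0=\bar\delta+\theta^2\bar u .$$
The slot numbered by the current phase contains $(1,z,\tilde\nu_n)$, and the other slots are zero. In phase $i$,
$$\tilde\nu_n=\begin{cases}0,&i\le13,\\ \mu^{23-i}\nu,&14\le i\le23,\\ \nu,&i\ge24.\end{cases}$$
Thus $\theta^3\nu$ is stored in phase 14 and then amplified gradually.

Let $Q$ be the $m\times(m/4)$ block diagonal matrix with blocks $\frac12(1,-1,-1,1)^T$. Let $P$ consist of the $2p$ columns of $Q$ belonging to the port. Define $\lambda\in\mathbb R^m$ by $\lambda_j=1+j/m$. Then $Q^TQ=I$ and $Q^T\lambda=Q^T\mathbf 1=0$.

Let the integer $B$ bound the moduli of the entries of $Q\xi_n$ and $u_n$ for all small $\mu$, and put $\Lambda=10m(B+1)$. Call time $n$ *flagged* if $n=28(k+1)$ and $\chi(z_k)=1$. Define
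$$\zeta_n=Q\xi_n+\begin{cases}\Lambda\mathbf 1,&n\text{ flagged},\\ \Lambda\lambda,&\text{otherwise},\end{cases}\qquad s_n=\zeta_n-\theta^4\zeta_{n+4}.$$

*Lemma 4:* There is a rational matrix $L=O(1/\mu)$, independent of the input word, such that
$$s_{n+1}=Ls_n+\theta^2Pt_n,\qquad P^TLs_n=\delta_n-\theta^4\delta_{n+4}.\tag{4}$$

*Proof:* By Lemma 3, in every phase other than 13 the port is a linear function of the current slot, with bounded coefficients. In phase 13 it equals $\bar\delta+\theta^2\bar u-\theta^3\nu$, which is such a function minus $\theta^3\nu$. Add these 28 functions, each applied to its own slot, and subtract the port. Since only one slot is nonzero, we obtain a single linear function of $\xi_n$ that equals $\theta^3\nu$ in phase 13 and zero in all other phases.

Now consider $\zeta_{n+1}-\theta^2Pu_n$. It is composed of $\delta_n$, the next slot, and $\Lambda\lambda$ or $\Lambda\mathbf 1$. By Lemma 3, (2) and the linearity of $\chi$, these are linear functions of the current slot with coefficients $O(1/\mu)$. The only exception is the entry $\tilde\nu_{n+1}=\theta^3\nu$ when $n$ has phase 13, and the function just constructed supplies it.

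Summing over the slots again and using $\xi_n=Q^T\zeta_n$, we obtain $L$ with
$$\zeta_{n+1}=L\zeta_n+\theta^2Pu_n,\qquad P^TL\zeta_n=\delta_n .$$
Subtracting $\theta^4$ times the same identities at time $n+4$ gives (4). ■

### C. Projection Process

For $k$ modulo 4, let $F_k$ be a matrix with $m$ columns and $U_k$ a matrix with $2p$ columns. Prescribe their inner products by
$$F_k^TF_k=I,\qquad F_{k+1}^TF_k=\theta L,\qquad F_{k+2}^TF_k=-\mu I,$$
$$U_k^TU_k=(1-\theta^6)I-\theta^5X,\qquad U_{k+1}^TU_k=0,\qquad U_{k+2}^TU_k=-3\theta^2I,$$
and $U_k^TF_{k'}=0$ for all $k,k'$. Since $\theta L=O(\mu^2)$, the whole Gram matrix is $I+O(\mu)$. Such columns therefore exist and are linearly independent.

*Layer* $k$ consists of the following vectors.

- The $m$ *register vectors* are obtained from the columns of $F_k-\theta F_{k+1}L$ by Gram–Schmidt orthogonalization without normalization.
- The $2p$ *comparison vectors* are the columns of $U_k-\theta^3F_{k+1}P$.

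The register vectors are orthogonal to $F_{k+1}$, and hence to the comparison vectors of their layer. The comparison vectors have Gram matrix $I-\theta^5X$. So two vectors of one layer are orthogonal unless they are rivals. Denote the vectors of all four layers by $v_j$. They form a basis with a rational Gram matrix $I+O(\mu)$.

The process acts on a vector $e$. The *residual* of $v_j$ is $r_j=\langle v_j,e\rangle$. To *use* $v_j$ is to replace $e$ by $e-tv_j$, with *step* $t=r_j/\|v_j\|^2$. In *round* $n$, each vector of layer $n\bmod4$ is used once, always taking an unused one with the largest residual. Put
$$e_n=\theta^n\Big(F_ns_n+\sum_{k=0}^3\theta^kU_{n+k}u_{n+k}\Big),\tag{5}$$
and start from $e_0$.

*Lemma 5:* Round $n$ transforms $e_n$ into $e_{n+1}$.

*Proof:* The component of $e_n$ in the span of the register vectors of the current layer is $\theta^n(F_n-\theta F_{n+1}L)s_n$. Using these vectors removes it.

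By (4) and (3), the initial residuals of the comparison vectors, divided by $\theta^n$, are
$$(1-\theta^6)u_n-\theta^5Xu_n-3\theta^4u_{n+2}-\theta^4(\delta_n-\theta^4\delta_{n+4})=\rho_n .$$
Of two rivals, the one with the larger residual $r$ is used first. This raises the residual of the other by $\theta^5r$. Their steps are therefore the entries of $\theta^n(\rho_n+\theta^5N(\rho_n))=\theta^nt_n$. The round ends at
$$\theta^n\Big(\theta F_{n+1}(Ls_n+\theta^2Pt_n)+U_n(u_n-t_n)+\sum_{k=1}^3\theta^kU_{n+k}u_{n+k}\Big).$$
This is $e_{n+1}$, by (4) and $u_n-t_n=\theta^4u_{n+4}$. ■

### D. From Projections to Pairs

From now on, each symbol $o$, with or without a subscript, denotes its own unit vector, orthogonal to all vectors introduced before it.

A *couple* consists of a vector $v_a$ of layer 0 or 1 and the vector $v_b$ in the same position two layers later. For each couple introduce three samples $a,\gamma,b$ with features
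$$\phi_a=o_\gamma+\frac{v_a+v_b}2,\qquad\phi_\gamma=o_\gamma+\frac{v_b-v_a}2,\qquad\phi_b=o_\gamma-\frac{v_a+v_b}2 .$$
Then
$$\phi_a-\phi_\gamma=v_a,\qquad\phi_\gamma-\phi_b=v_b.\tag{6}$$
Let $J$ be the set of these samples. We have $6m\le|J|\le8m$.

Two further samples $h,\bar h$ will detect halting. Put
$$d=\frac3{5m}\sum_{\text{couples}}(2v_a+v_b)+\frac{o_d}{\sqrt m},\qquad\phi_h=o+\frac d2,\qquad\phi_{\bar h}=o-\frac d2 .$$
The set $J\cup\{h,\bar h\}$ is the *core*. Its features are linearly independent and have rational inner products.

*Lemma 6:* For small $\mu$ the following statements hold.

1) In each couple, $v_a$ and $v_b$ are used alternately, beginning with $v_a$. The steps are positive, strictly decreasing and summable.
2) Suppose that $v_a$ is about to be used in an unflagged round. Then $\langle\phi_i,e\rangle$ has its unique maximum over the core at $a$ and its unique minimum at $\gamma$. If $v_b$ is about to be used, the corresponding samples are $\gamma$ and $b$.
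3) At the start of a flagged round, the unique maximum is at $h$ and the unique minimum is at $\bar h$.

*Proof:* Consider round $n$, and divide $e$, the residuals and the steps by $\theta^n$. Up to $O(\mu^2)$, the vector $e$ is the combination of the columns of $F_n$ and $U_n$ in the unused positions, with coefficients from $s_n$ and $u_n$. So the residual and step of an unused vector equal its entry of $\zeta_n$ or $u_n$, up to $O(\mu)$. All other residuals are $O(\mu)$. These entries are bounded and at least $1-O(\mu)$, which proves 1).

Let the round be unflagged, and let $r$ be the residual of the next vector. By the choice of $\kappa$ and $\Lambda$, every other residual has modulus at most $r-1+O(\mu)$. The register vectors are used first, in decreasing order of their indices.

The other member of the same couple has a negative residual. For a register vector in position $j$, this residual is $-\mu(s_n)_j+O(\mu^2)$. For a comparison vector it is
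$$\theta^2(u_{n+2}-3u_n)_j+O(\theta^3)\le-\kappa_0\theta^2+O(\theta^3).$$

We claim that $|\langle d,e\rangle|\le r-\frac12$. Up to $O(\mu)$, the number $\langle d,e\rangle$ lies between 0 and $6/(5m)$ times the sum of the unused residuals. If $fm\ge1$ register vectors are unused, then $r\ge\Lambda(1+f)-B-O(\mu)$, whereas
$$\langle d,e\rangle\le\frac65\Lambda\Big(f+\frac{f^2}2+\frac f{2m}\Big)+2B+O(\mu).$$
Since $f\le1$, the difference is at least $\Lambda/10-3B-O(\mu)>1$. If only comparison vectors are unused, then $2p\le m/4$ gives $\langle d,e\rangle\le0.3r+O(\mu)$. This proves the claim.

The values of $\langle\phi_i,e\rangle$ at $a,\gamma,b$ are
$$\frac{r_a+r_b}2,\qquad\frac{r_b-r_a}2,\qquad-\frac{r_a+r_b}2 .$$
In the current couple they have modulus $r/2+O(\mu)$. On the rest of the core their modulus is at most $r/2-1/4$. The negative residual found above decides the comparison within the current couple, and 2) follows.

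A flagged round uses layer 0. At its start, $\langle d,e\rangle\ge\frac65(\Lambda-B)-O(\mu)$. For $i\in J$ we have $2|\langle\phi_i,e\rangle|\le\Lambda+B+O(\mu)$, which is smaller. This proves 3). ■

## V. Undecidability of Termination of Algorithm 1

We can now state the main result.

***Theorem 1:*** There is an absolute constant $c>0$ with the following property. For every Turing machine $\mathcal M$ there are an integer $l$ and an effective procedure which, given an input word and positive rationals $C,\varepsilon,\tau$ with $\tau\le2\varepsilon$, produces a positive definite $K\in\mathbb Q^{l\times l}$ and a vector $y^*\in\mathbb Q^l$. For every $y\in\mathbb R^l$ with
$$\|y-y^*\|_\infty\le c\tau,\tag{7}$$
Algorithm 1, run in exact arithmetic, behaves as follows.

1) The pair selected in Step 3 is always unique.
2) If $\mathcal M$ halts on the word, the algorithm stops.
3) Otherwise it never stops, and its iterates converge to a non-optimal point with violation $2\varepsilon$.

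It suffices to treat $\varepsilon=1$, $\tau\le2$ and one computable value $C=C_0$. Indeed, the substitution
$$(K,y,C_0,1,\tau)\mapsto\big(\varepsilon C_0K/C,\ \varepsilon y,\ C,\ \varepsilon,\ \varepsilon\tau\big)\tag{8}$$
multiplies the iterates by $C/C_0$ and all one-sided derivatives by $\varepsilon$.

We shall add samples that lead the algorithm from $\beta=0$ to the start of the projection process, whatever the noise. A constant is called *absolute* if it does not depend on the machine, the word or the parameters.

### A. Helper Samples and the Schedule

Let $\{\phi_i^*\}$ be the dual basis of the core features within their span. For $j\in J$, put $\eta_j=\|\phi_h-\phi_j\|^2$ and add two *helpers* $j',j''$ with
$$\phi_{j'}=R\,o_{j'},\qquad\phi_{j''}=\phi_h+\eta_j\phi_j^*+o_{j'}+R\,o_{j''}.$$
Here $R\ge3$ is an integer fixed below. The core samples and helpers are called *ordinary*. Their features are linearly independent. The purpose of the definition is the identity
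$$\langle\phi_i,\phi_{j''}-\phi_h\rangle=\eta_j\,[i=j]\qquad\text{for all core samples }i.\tag{9}$$

The *schedule* begins with the move $\bar h\to h$. It continues, for each $j\in J$ in turn, with
$$h\to j,\qquad j\to j',\qquad j'\to j'',\qquad h\to j,\qquad j\to h.\tag{10}$$
The first three moves will cancel the noise at $j$, and the last two will initialize $\beta_j$. The *profile* of a move $i_1\to i_2$ is the vector $f_i=\langle\phi_i,\phi_{i_1}-\phi_{i_2}\rangle$, indexed by the ordinary samples.

*Lemma 7:* There is an absolute choice of $R$ such that the following hold for all small $\mu$.

1) The profile of each scheduled move satisfies $f_{i_2}<0<f_{i_1}$ and $f_{i_2}\le f_i\le f_{i_1}$ for all $i$.
2) We have $2\le\eta_j\le3$. All inner products of ordinary features, and all sums $\sum_{j\in J}|\langle\phi_i,\phi_{j''}-\phi_h\rangle|$ with $i$ ordinary, are bounded by an absolute constant.
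3) We have $\|d\|^2>4/m$. The number $2\langle\phi_i,d\rangle/\|d\|^2$ equals 1 at $h$ and $j''$, equals $-1$ at $\bar h$, and equals 0 at $j'$. It lies in $[0.1,0.5]$ at each $a$, and in $[-0.5,-0.1]$ at each $\gamma$ and $b$.

*Proof:* The Gram matrix of the $v_j$ tends to $I$ as $\mu\to0$, with $m\ge456$ fixed. In the limit, the features of different couples are orthogonal, and those of $a,\gamma,b$ have Gram matrix
$$\begin{bmatrix}3/2&1&1/2\\1&3/2&1\\1/2&1&3/2\end{bmatrix}.$$
Their inner products with $d$ are $0.9/m$, $-0.3/m$ and $-0.9/m$. Moreover,
$$m\|d\|^2=1+3.6(m+2p)/m\in[4.6,5.5].$$
Since $\phi_j^*\perp d$ for $j\in J$, statement 3) follows. Also $\eta_j$ is within $0.01$ of $5/2$.

Still in the limit, let $\psi_j$ be the dual vector of $\phi_j$ within the three-dimensional space of its couple. Then
$$\phi_j^*=\psi_j-\sqrt m\,\langle\psi_j,d\rangle\,o_d .$$
Both $\|\psi_j\|$ and $m|\langle\psi_j,d\rangle|$ have absolute bounds. Thus $|\langle\phi_i^*,\phi_j^*\rangle|$ is at most an absolute constant within a couple, and at most an absolute constant divided by $m$ otherwise. Since $|J|\le8m$, the sums $\sum_{j\in J}|\langle\phi_i^*,\phi_j^*\rangle|$, for $i\in J$, have an absolute bound. By continuity they have one for small $\mu$. For absolute $R$, statement 2) now follows from (9) and
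$$\langle\phi_{i'},\phi_{j''}-\phi_h\rangle=R\,[i=j],$$
$$\langle\phi_{i''},\phi_{j''}-\phi_h\rangle=\eta_i\eta_j\langle\phi_i^*,\phi_j^*\rangle+(1+R^2)[i=j].$$

It remains to check 1). For $\bar h\to h$ it follows from 3). In the other cases, $\approx$ denotes an error below $0.01$.

*Moves $h\to j$ and $j\to h$.* Their profiles are opposite, so consider the first. We have $f_h\approx1$ and $f_j\approx-3/2$. The other entries on $J$ are $\approx0$, $-1/2$ or $-1$. Further, $f_{\bar h}\approx1$ and
$$f_{\bar h}=f_h-\|d\|^2/2+\langle d,\phi_j\rangle<f_h .$$
Finally $f_{i'}=0$, and $f_{i''}=f_h-\eta_j[i=j]$ equals $f_h$ or $f_j$.

*Move $j\to j'$.* Here $f_j\approx3/2$, $f_{j'}=-R^2$ and $f_{j''}\approx\eta_j-R$. All other entries are $\approx0$, $1/2$ or $1$.

*Move $j'\to j''$.* Here $f_{j'}=R^2-R$ and $f_{j''}\le-(R^2-R)$. All other entries have an absolute bound independent of $R$. A sufficiently large absolute $R$ therefore works. ■

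Fix $R$, and then fix $\mu$, depending only on $\mathcal M$, so that Lemmas 3–7 hold.

### B. Nominal Run

We first describe the intended run for $y=y^*$. The rational constant $c$ is specified in Section V-C.

Write $e_0=\sum_j\hat t_jv_j$. The coefficients are rational and computable from the word. Since $e_n\to0$, the number $\hat t_j$ is the sum of all steps along $v_j$. Choose a rational $\sigma>0$ such that $\sigma\hat t_j<1$ for all $j$, and $\sigma\|\phi_i\|\|e_0\|\le c\tau$ for all ordinary $i$. Projections do not increase the norm, so
$$|\sigma\langle\phi_i,e\rangle|\le c\tau\tag{11}$$
throughout the process. For each couple put
$$\beta_a^\circ=1,\qquad\beta_b^\circ=-1,\qquad\beta_\gamma^\circ=\sigma(\hat t_b-\hat t_a).\tag{12}$$
Lemma 6 gives $-1<\beta_\gamma^\circ<0$.

Let $T$ be a large integer. The nominal amount of the first scheduled move is $T_0=(|J|+3)T$. The nominal amounts in (10) are
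$$T,\quad T,\quad T,\quad T,\quad T-\beta_j^\circ .$$
Starting from zero, these moves produce a vector $\beta^\circ$ on the ordinary samples. It agrees with (12), and satisfies $\beta^\circ_{j'}=0$, $\beta^\circ_{j''}=T$ and $\beta^\circ_{\bar h}=-T_0$. If $T\ge2|J|$, then $\beta_h\ge T$ from the first move onward.

Choose an integer $T_1$ with $T_1\min(f_{i_1},-f_{i_2})\ge5$ for every scheduled move. For such a move, with nominal amount $t$ and profile $f$, define
$$g_i^{\rm end}=\begin{cases}-\operatorname{sgn}\beta_i,&i\in\{i_1,i_2\},\\-T_1f_i,&\text{otherwise},\end{cases}\qquad g^{\rm start}=g^{\rm end}+tf.\tag{13}$$
Here $\beta_i$ is the nominal value at the end of the move, and $\operatorname{sgn}0=0$. The move transforms $g^{\rm start}$ into $g^{\rm end}$. The entries of all the vectors $g^{\rm end}$ are bounded in modulus by an integer $G$ independent of $T$.

Let $S=5|J|+1$ be the length of the schedule. Put
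$$H_k=G+4(S+2-k)\quad(1\le k\le S+1),\qquad H_{S+2}=1.95 .$$
Fix $T\ge\max(2|J|,T_1+1)$ so large that, for every scheduled move,
$$(T-1)\min(f_{i_1},-f_{i_2})\ge H_1+5.\tag{14}$$

To enforce the schedule, add $S+2$ *switches*. Switch $k$ consists of two samples $k^-,k^+$ with
$$\phi_{k^-}=\frac{o_{k^-}}C,\qquad\phi_{k^+}=\frac{w_k+o_{k^+}}C,\qquad y^*_{k^-}=-H_k,\qquad y^*_{k^+}=H_k,$$
where $w_k$ lies in the span of the ordinary features. All ordinary samples have $y_i^*=0$.

To *fire* switch $k$ is to make the move $k^-\to k^+$ of amount $C$. This adds $\langle\phi_i,w_k\rangle$ to $g_i$ for each ordinary $i$. By linear independence these increments can be prescribed freely. The nominal run fires switch $k$ just before the $k$-th scheduled move, and fires switch $S+1$ after the last one. We choose the increments as follows.

- For $k\le S$, switch $k$ changes the nominal $g$ into $g^{\rm start}$ of the $k$-th move.
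- Switch $S+1$ changes it into $\hat g_i+\sigma\langle\phi_i,e_0\rangle$, where $\hat g_{j''}=-\frac12$ and $\hat g_i=0$ on all other ordinary samples.
- Switch $S+2$ is reserved for halting. Its increments are
$$-\operatorname{sgn}\beta_i^\circ-\hat g_i+2\langle\phi_i,d\rangle/\|d\|^2.\tag{15}$$

The vectors $w_k$ do not depend on $C$. Consider points at which every ordinary variable has modulus at most $2T_0$, and $0\le\beta_{k^+}=-\beta_{k^-}\le C$ for every switch. All points considered below are of this kind. At such points $\|w\|$ has a computable bound independent of $C$. We can therefore compute an integer $C=C_0>2T_0$ for which
$$|\langle\phi_{k^\pm},w\rangle|\le0.01\tag{16}$$
at all of them.

This completes the instance. All features are linearly independent, and their inner products are computable rationals. The number of samples depends only on $\mathcal M$.

### C. Cancellation of the Noise

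*Lemma 8:* There is an absolute constant $c_1\ge1$ such that the following holds whenever $(c_1+2)c\le10^{-3}$. Under (7), Algorithm 1 begins with the pairs of the nominal run, each uniquely selected. After switch $S+1$ has fired, $\beta_j=\beta_j^\circ$ for all $j\in J$, the other ordinary variables have their nominal signs, and $\beta_h,-\beta_{\bar h}>m$. Moreover, for ordinary $i$,
$$g_i=\hat g_i+\sigma\langle\phi_i,e_0\rangle+\Delta_i,\qquad|\Delta_i|\le c_1c\tau,\tag{17}$$
and $\Delta_i$ has the same value at all core samples.

*Proof:* We define a perturbed run and then verify that the algorithm follows it. Let $\Delta_i$ denote the deviation of $g_i$ from the nominal run at the same stage. Initially $|\Delta_i|\le c\tau$. Switches are fired with amount $C$ and do not change the deviations.

Increase the amount of the first scheduled move by $(\Delta_{\bar h}-\Delta_h)/\|d\|^2$. Afterwards $\Delta_{\bar h}=\Delta_h$. By Lemma 7, each ordinary deviation has changed by at most $c\tau$.

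For $j\in J$, increase the amounts of the first three moves in (10) by the same number
$$\Delta T_j=(\Delta_h-\Delta_j)/\eta_j,$$
evaluated before the first of them. The first move ends with $\Delta_h=\Delta_j$. The second ends with $\beta_j=0$, and the third with $\beta_{j'}=0$.

Together, the three moves add $\Delta T_j(\phi_{j''}-\phi_h)$ to the deviation of $w$. By (9), this replaces $\Delta_j$ by $\Delta_h$ and changes no other core deviation. Give the last two moves in (10) their nominal amounts. They preserve all deviations and end with $\beta_j=\beta_j^\circ$.

Thus all core deviations are equal at the end, and $|\Delta T_j|\le2c\tau$ for each $j$. At any time, at most one group (10) is incomplete. Lemma 7 therefore bounds all ordinary deviations, at all times, by $c_1c\tau$ with an absolute $c_1$. This is at most $0.002$. The deviations of $\beta_h$ and $\beta_{\bar h}$ are smaller than $|J|$, so the assertions about signs and sizes also hold.

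*The amounts are exact.* By (13), the moves $j\to j'$ and $j'\to j''$ end in case 2) of Lemma 1. Every other scheduled move ends with equal deviations at its two samples, so case 1) applies. Along the move of switch $k$, the derivative of $W$ is within $0.03$ of $2-2H_k$, by (7) and (16). It is negative, so the exact amount is $C$.

*The pairs are selected.* A fired switch contributes only a value below $-0.9$ to the maximum in (1), and only a value above $0.9$ to the minimum. The relevant values of an unfired switch $k$ are within $0.02$ of $H_k-1$ and $1-H_k$.

When switch $k\le S+1$ is due, all ordinary one-sided derivatives have modulus at most $G+1.002$. Since $H_k-1\ge G+3$ and the later switches have values smaller by more than 1, switch $k$ is uniquely selected.

When a scheduled move $i_1\to i_2$ is due, (13) and Lemma 7 give the nominal bounds
$$D^-_{i_1}\ge tf_{i_1}-2,\qquad D_i^-\le tf_{i_1}-4\quad\text{for every other ordinary }i .$$
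By (14), $D^-_{i_1}$ also exceeds every switch value by more than 1. The symmetric inequalities hold for $D^+_{i_2}$. These margins exceed the deviations, so the move is uniquely selected.

In both cases the violation exceeds $2\ge\tau$, so the algorithm does not stop. ■

The constant $c_1$ comes from Lemma 7 alone. We fix a positive rational $c$ satisfying the hypothesis of Lemma 8.

### D. Proof of the Main Theorem

*Proof of Theorem 1:* By Lemma 8, the algorithm reaches the state (17). We show by induction that it then follows the projection process until the first flagged round. A use of $v_a$ with step $t$ corresponds to the move $a\to\gamma$ of amount $\sigma t$. A use of $v_b$ corresponds in the same way to $\gamma\to b$. By (6), these moves preserve
$$g_i=\hat g_i+\sigma\langle\phi_i,e\rangle+\Delta_i.\tag{18}$$

First consider the signs. Since $\sigma\hat t_j<1$, each $\beta_a$ stays positive and each $\beta_b$ stays negative. Let $t^{(1)}>t^{(2)}>\cdots$ be the successive steps of a couple. By (12), after $k$ of them,
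$$\beta_\gamma=(-1)^{k+1}\sigma\big(t^{(k+1)}-t^{(k+2)}+t^{(k+3)}-\cdots\big).$$
The sum in parentheses is positive. Hence every move $a\to\gamma$ takes $\beta_\gamma$ from negative to positive, and every move $\gamma\to b$ takes it from positive to negative.

Next consider the selection. By (11) and (18), positive core variables have levels within $0.002$ of $1$, and negative ones have levels within $0.002$ of $-1$. The helpers $j''$ have levels near $1/2$. The helpers $j'$ have $D^-$ near $-1$ and $D^+$ near $1$. The values of the remaining switch are within $0.02$ of $\pm0.95$.

The extrema in (1) are therefore attained in the core, where the common deviation does not affect comparisons. The maximum is attained at the positive core variable with the largest $\langle\phi_i,e\rangle$, and the minimum at the negative one with the smallest. By Lemma 6 and the signs just found, this is the required pair, and it is unique. Its violation is $2+\sigma r>2\ge\tau$, where $r$ is the residual of the vector being used.

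At the end of the proposed move, this residual is zero and the two variables have the same sign. Their levels are thus equal, and Lemma 1 shows that the amount is exact. This completes the induction.

Suppose that $\mathcal M$ does not halt. No round is flagged, so the algorithm never stops. The steps are summable, and hence the iterates converge. In the limit $e=0$, every $\beta_\gamma$ is zero, and $g$ is constant on the core. Since $\beta_h>0>\beta_{\bar h}$, the violation equals 2. The limit is not optimal.

Suppose that $\mathcal M$ halts, and consider the start of the first flagged round. Its number is divisible by 4, so all ordinary variables have the same signs as in $\beta^\circ$. By Lemma 6 the unique selected pair is $h\to\bar h$, and its violation exceeds 2. The amount
$$\frac{2+\sigma\langle d,e\rangle}{\|d\|^2}<m$$
preserves both signs and equalizes the two levels, so it is exact. By (11), (18) and Lemma 7, we then have
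$$\Big|\,g_i-\hat g_i+\frac{2\langle\phi_i,d\rangle}{\|d\|^2}\Big|\le(c_1+2)c\tau\le\frac\tau{1000}\tag{19}$$
for all ordinary $i$.

By Lemma 7, every nonzero ordinary variable now has a level of modulus at most $0.902$. The helpers $j'$ are unaffected. Unless the algorithm stops here, it uniquely selects switch $S+2$ and fires it with amount $C$.

By (15) and (19), every nonzero ordinary variable then has a level of modulus at most $\tau/1000$. The helpers $j'$ and the switches, which have all fired, attain neither extremum in (1). Hence $V\le\tau/500$, and the algorithm stops. ■

## VI. Standard Kernels and Random Noise

*Corollary 1:* There is an integer $l$ such that, for any fixed positive rationals $C,\varepsilon,\tau$ with $\tau\le2\varepsilon$, termination of Algorithm 1 is undecidable for the linear kernel and $l$ rational samples with linearly independent inputs. No computable function of the data bounds the number of iterations of those runs that stop.

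*Proof:* Apply Theorem 1 to a universal machine. Factor $K=YDY^T$ over $\mathbb Q$, with $D$ positive diagonal. Every positive rational is a sum of four rational squares, so $K$ is the Gram matrix of computable vectors in $\mathbb Q^{4l}$. A test for termination, or a computable bound, would now decide the halting problem. ■

The failure also occurs with the Gaussian kernel.

*Corollary 2:* Fix a machine, a word, positive rationals $\varepsilon,\tau$ with $\tau\le2\varepsilon$, and a Gaussian kernel of any width. For every sufficiently large $C$ there are real inputs $x_1,\dots,x_l\in\mathbb R^{l-1}$ and targets $y^*$ for which statements 1)–3) of Theorem 1 hold under (7).

*Proof:* By (8), we may take $K=K_1/C$, with $K_1$ and $y^*$ independent of $C$. Define
$$k'_{ij}=1-\tfrac12(k_{ii}+k_{jj}-2k_{ij}).$$
On $\sum_i\beta_i=0$, replacing $K$ by $K'$ leaves $W$ unchanged and shifts all $g_i$ equally. The iterates are therefore the same.

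As $C\to\infty$, the numbers $-2C\ln k'_{ij}$ tend to the squared distances between the affinely independent features of $K_1$. Being the squared distances of $l$ affinely independent points is an open condition, because it is equivalent to positive definiteness of the Gram matrix based at one point. For large $C$, the numbers $-\ln k'_{ij}$ are thus squared distances in $\mathbb R^{l-1}$. Rescaling these points to the given width yields the Gaussian kernel matrix $K'$. ■

*Corollary 3:* In Theorem 1, add independent centered Gaussian noise to the entries of $y^*$, with positive standard deviation at most $c\tau/\sqrt{2\ln(200l)}$. Algorithm 1 then stops with probability at least $0.99$ if the machine halts, and at most $0.01$ otherwise. Consequently, no algorithm approximates the stopping probability within $0.4$ for all rational data and noise variances.

*Proof:* The Gaussian tail bound and the union bound show that (7) fails with probability at most $0.01$. An approximation within $0.4$ would distinguish the two cases. ■

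## VII. Conclusion

For $0<\tau\le2\varepsilon$, the training sets on which the exact SMO algorithm for SVR terminates cannot be characterized by a decidable condition. This holds with the maximal violating pair, the zero initial point and a positive definite kernel matrix. It remains true under target perturbations of size $c\tau$.

With the truncated line search of Takahashi, Guo and Nishi, the same selection rule terminates on every training set [11, Theorem 1]. Their small change to the subproblem solver therefore turns an undecidable termination problem into an unconditional guarantee.

Our instances are large and rely on exact relations among the kernel entries. The theorem makes no assertion about perturbed inputs or floating-point arithmetic. We do not know the smallest number of samples for which termination is undecidable, or the largest admissible value of $c$.
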